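\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\Aut}{{\rm Aut}}
\newcommand{\Fix}{{\rm Fix}}
\newcommand{\Alt}{{\rm Alt}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cP}{{\cal P}}
\newcommand{\ot}{\otimes}
\newcommand{\lu}{\langle}
\newcommand{\pu}{\rangle}
\newcommand{\eoproof}{\hfill $\square$ \vspace{1.5ex}}

\begin{document}

\title{Symmetries of matrix multiplication algorithms:\\
general bounds and two infinite families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burichenko found the automorphism groups of several classical
algorithms of matrix multiplication. We bound the group of an
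arbitrary algorithm, over an arbitrary field. If $n\times n$
matrices are multiplied with $r\leq n^3$ multiplications, then the
automorphisms induce at most $\exp(O(rn^{-2}\ln^2n))$ permutations
of these multiplications. For $r=n^\tau$, $\omega<\tau\leq3$, this
is best possible up to a factor $\ln n$ in the exponent. We also
show that Pan's algorithm is, asymptotically, at most twice as long
as any algorithm of the same format with an isomorphic group.
Finally, we include the algorithms of Laderman and Hopcroft in
infinite families and find the groups of all their members.
\end{abstract}

\section{Introduction}

This work concerns the relation between the length of a matrix
multiplication algorithm and the size of its symmetry group. It
continues Burichenko's paper \cite{Bur15}. Our proofs use from that
paper only the description of the isotropy group and the tensor
forms of two algorithms.

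\subsection{Algorithms and their automorphisms}

Let $K$ be a field, $M_{mn}$ the space of $m\times n$ matrices over
$K$, $e_{ij}$ the matrix units, and $E$ the identity matrix. Let
$m,n,p\geq2$, and put $L_1=M_{mn}$, $L_2=M_{np}$, $L_3=M_{pm}$. An
{\em algorithm of length $r$} for the tensor
$$ \lu m,n,p\pu=\sum_{i,j,k}e_{ij}\ot e_{jk}\ot e_{ki}
\in L_1\ot L_2\ot L_3 $$
is a set $\cA$ of $r$ nonzero tensors $t_l=x_l\ot y_l\ot z_l$,
called {\em terms}, whose sum is $\lu m,n,p\pu$. Let $R(n)$ be the
least length of an algorithm for $\lu n,n,n\pu$, and let
$\omega=\inf\{\tau\mid R(n)=O(n^\tau)\}$ be the exponent of matrix
multiplication over~$K$.

A linear transformation of $L_1\ot L_2\ot L_3$ is {\em decomposable}
if it is composed of isomorphisms of the factors and a permutation
of the factors. The decomposable transformations that map $\cA$
onto itself form the group $\Aut(\cA)$.

This group may be infinite; for instance, a torus fixes every term
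of the usual algorithm. So we introduce the normal subgroup
$\Fix(\cA)$ of the automorphisms that fix every term and do not
permute the factors, and put
$$ \sigma(\cA)=|\Aut(\cA):\Fix(\cA)|. $$

\subsection{Earlier work and the results}

The main theorem of \cite{Bur15} states that the algorithms of
Hopcroft \cite{HK}, Laderman \cite{Lad} and Pan \cite{Pan} have the
groups
\begin{equation} \label{f:old}
\Aut(\cH)\cong S_3\times Z_2,\quad \Aut(\cL)\cong S_4,\quad
\Aut(\cP_{2m})\cong S_m\times Z_2\times S_3 .
\end{equation}
(The proof of the third isomorphism is postponed there to a sequel.)
Here $\cP_{2m}$ multiplies matrices of size $n=2m$ and has length
$n^3/3+O(n^2)$. These examples were offered in support of the idea
that short algorithms should be sought among highly symmetric ones.

The group of Strassen's algorithm was studied in \cite{Bur14,CILO},
and further symmetric algorithms were constructed in \cite{BILR,GM}.
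The general restrictions known to us concern $3\times3$ matrices. Over
$\mathbb C$, a certain group $S_4\times S_3$ preserves no algorithm
of length $\leq23$ \cite{Bur22a}, and the group of an algorithm of
length $r\leq22$ embeds in $S_r\times S_3$ \cite{Bur22b}. For
arbitrary formats we know of no earlier estimate of $\sigma(\cA)$
beyond the evident $\sigma(\cA)\leq6\cdot r!$.

Our main result applies to all algorithms. For square matrices it
lowers the logarithm of the evident estimate by a factor of about
$n^2/\ln n$.

\begin{theorem} \label{th:order}
1) Let $\cA$ be an algorithm of length $r$ for $\lu m,n,p\pu$ over
any field. Put
$$ N=m^2+n^2+p^2,\qquad \kappa=\frac{r}{\min(mn,np,pm)},\qquad
s=1+\lceil3\kappa\ln N\rceil. $$
Then $\Fix(\cA)$ is abelian and $\sigma(\cA)\leq(3rN)^{4s}$. If $K$
is algebraically closed and $\Aut(\cA)$ is finite, then also
$|\Aut(\cA)|\leq(3rN)^{4s}$.

2) Fix $\tau$ with $\omega<\tau\leq3$, and let $\sigma_\tau(n)$ be
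the maximum of $\sigma(\cA)$ over the algorithms of length
$\leq n^\tau$ for $\lu n,n,n\pu$. There are constants $c,C>0$ such
that, for all large $n$,
$$ c\,n^{\tau-2}\ln n\leq\ln\sigma_\tau(n)\leq C\,n^{\tau-2}\ln^2n. $$
\end{theorem}

In particular, optimal algorithms satisfy
$\sigma(\cA)\leq\exp(n^{\omega-2+o(1)})$. With the bound
$\omega\leq9/4$ over $\mathbb C$ from the preprint \cite{OAI}, this
gives $\exp(n^{1/4+o(1)})$.

The second result is a converse to the third statement
of~(\ref{f:old}). It assumes nothing about the way in which the
alternating group $A_m$ acts.

\begin{theorem} \label{th:alt}
Let $\cA$ be an algorithm of length $r$ for $\lu n,n,n\pu$ over any
field, and let $\Aut(\cA)$ contain a subgroup isomorphic to $A_m$,
$m\geq20$. If $d$ is an integer with $1\leq d\leq m/4-1$ and
$r<\binom m{d+1}$, then
\begin{equation} \label{f:alt}
r\geq\frac{(m-3d)\,n^2}{d+8/m}.
\end{equation}
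Consequently:

1) if $n=2m$, then $r\geq(1/6-o(1))n^3$, which is asymptotically
half the length of $\cP_{2m}$;

2) if $\eps>0$ is fixed, $n^\eps\leq m\leq n$ and $n\to\infty$, then
the least length of such an algorithm is $\Theta(R(n)+mn^2)$.
\end{theorem}

The third result contains the first two statements of (\ref{f:old})
as its smallest cases. Let $Q=\{1,\ldots,q\}$. A {\em Latin square}
of order $q$ is a subset $\Lambda\subseteq Q^3$ that projects
bijectively onto each pair of coordinates. The wreath product
$S_q\wr S_3$ acts on $Q^3$, and the stabilizer of $\Lambda$ is
called its {\em autoparatopism group}.

\begin{theorem} \label{th:fam}
1) To every Latin square $\Lambda$ of order $q=n-1\geq2$ corresponds
an algorithm $\cL(\Lambda)$ of length $n^3-(n-1)^2$ for
$\lu n,n,n\pu$. The group $\Aut(\cL(\Lambda))$ is isomorphic to the
autoparatopism group of~$\Lambda$. For $q=2$ one obtains $\cL$, up to
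a change of bases, and the group~$S_4$.

2) Let $\cB$ be a set of $n\geq3$ pairwise intersecting two-element
subsets of the projective line over~$K$. To $\cB$ corresponds an
algorithm $\cH(\cB)$ of length $(3n^2+n)/2$ for $\lu n,2,n\pu$, and
$\Aut(\cH(\cB))\cong G_\cB\times Z_2$, where $G_\cB$ is the
stabilizer of $\cB$ in $PGL_2(K)$. For the three pairs from a
three-point set one obtains $\cH$ and the group $S_3\times Z_2$.
\end{theorem}

\subsection{Some remarks}

{\bf Remark 1.} We do not know whether the extra logarithm in
Theorem~\ref{th:order}, or the factor 2 in Theorem~\ref{th:alt}, can
be removed. Theorem~\ref{th:order} is meant for large formats; for
$3\times3$ matrices it is numerically weaker than \cite{Bur22b}. The
third isomorphism in (\ref{f:old}) is neither proved nor used below.

{\bf Remark 2.} Several tools are borrowed. Section~\ref{sec:ineq}
uses the standard device of regarding a tensor as a linear map.
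Bounding a group by finding a small set of points with small
stabilizer is classical; compare Babai \cite{Babai}. Subgroups of
small index in $A_m$ are used as in the theory of symmetric circuits
\cite{DW}, where, however, the group permutes the variables in a
prescribed way.

{\bf Remark 3.} Theorem~\ref{th:fam} is a statement about groups. The
lengths in it, and the idea of gluing copies of Strassen's algorithm,
are due to S\'ykora \cite{Syk} and to Hopcroft and Kerr \cite{HK}.
Our formulae for $\cL(\Lambda)$ extend the descriptions of $\cL$ in
\cite{Sed} and \cite{BILR}. As in \cite{Bur15}, we distinguish terms
by the ranks of their factors.

{\bf Structure of the work.} Section~\ref{sec:ineq} contains two
inequalities valid for every algorithm. Theorems \ref{th:order} and
\ref{th:alt} are deduced from them in Sections \ref{sec:order}
and~\ref{sec:alt}. Sections \ref{sec:lad} and \ref{sec:hop} treat
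the two families.

\section{Two inequalities for an arbitrary algorithm}
\label{sec:ineq}

\subsection{Preliminaries}

For $a\in GL_m(K)$, $b\in GL_n(K)$, $c\in GL_p(K)$ put
$$ T(a,b,c):x\ot y\ot z\mapsto axb^{-1}\ot byc^{-1}\ot cza^{-1}. $$
By \cite[Theorem 4.12]{Bur15} (see \cite{dG} for square formats),
these are exactly the decomposable transformations that fix
$\lu m,n,p\pu$ and do not permute the factors. Moreover,
$T(a,b,c)=1$ if and only if $a$, $b$, $c$ are scalar. Thus the
automorphisms of $\cA$ of this form make up a normal subgroup
$\Aut(\cA)_0$, with quotient embedded in $S_3$, and $\Aut(\cA)_0$
embeds in $PGL_m\times PGL_n\times PGL_p$.

Equal nonzero decomposable tensors have proportional factors. So, if
$T(a,b,c)$ fixes $t_l$, then $ax_lb^{-1}\in\lu x_l\pu$, and likewise
for $y_l$ and~$z_l$.

The {\em cyclic shift} $x\ot y\ot z\mapsto y\ot z\ot x$ turns an
algorithm for $\lu m,n,p\pu$ into one for $\lu n,p,m\pu$, and turns
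$T(a,b,c)$ into $T(b,c,a)$.

\subsection{An identity and its consequences}

Fix an algorithm $\cA=\{t_1,\ldots,t_r\}$ for $\lu m,n,p\pu$.
Identify $L_1\ot L_3$ with $M_{mm}\ot M_{pn}$ by the rule
$e_{ij}\ot e_{ki'}\mapsto e_{ii'}\ot e_{kj}$.

\begin{lemma} \label{l:id}
For all $a\in M_{mm}$, $b\in M_{nn}$ and $Y\in M_{pn}$,
$$ \sum_{l=1}^r\Tr(y_lY)\,(ax_lb)\ot z_l=a\ot Yb. $$
In particular, the matrices $y_l$ span $L_2$.
\end{lemma}
{\em Proof.} The left-hand side is the image of $\sum t_l$ under the
linear map $x\ot y\ot z\mapsto\Tr(yY)\,(axb)\ot z$. So it equals
$\sum_{i,j,k}Y_{kj}(ae_{ij}b)\ot e_{ki}$. Our identification takes
this to $\sum_{i,j,k}Y_{kj}\,ae_{ii}\ot e_{kj}b=a\ot Yb$. Taking
$a$, $b$ to be identity matrices, we see that $Y=0$ whenever all
$\Tr(y_lY)$ vanish. \eoproof

\begin{prop} \label{pr:moved}
Let $g_i=T(a_i,b_i,c_i)\in\Aut(\cA)$, $1\leq i\leq h$, where
$a_1,\ldots,a_h$ are linearly independent. Put
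$w_i=\dim\lu y_l\mid g_it_l\ne t_l\pu$. Then
$$ r\geq\sum_{i=1}^h(np-w_i). $$
\end{prop}
{\em Proof.} The span $\Pi$ of the tensors $x_l\ot z_l$ has dimension
$\leq r$. Let $V_i$ consist of all $Y\in M_{pn}$ such that
$\Tr(y_lY)=0$ whenever $g_it_l\ne t_l$; then $\dim V_i=np-w_i$. For
the other $l$ we have $a_ix_lb_i^{-1}\in\lu x_l\pu$. So
$a_i\ot V_ib_i^{-1}\subseteq\Pi$ by Lemma~\ref{l:id}. The sum of
these $h$ subspaces is direct, because the $a_i$ are independent.
\eoproof

Put $M=M_{mm}\oplus M_{nn}\oplus M_{pp}$, so that $\dim M=N$. With
each term associate the linear map
$$ \partial_l:M\to L_1\oplus L_2\oplus L_3,\qquad
(a,b,c)\mapsto(ax_l-x_lb,\ by_l-y_lc,\ cz_l-z_la). $$

\begin{prop} \label{pr:avg}
Let $W\subseteq M$ be a subspace, and let $d_1,d_2,d_3$ be the
dimensions of its projections to $M_{mm}/\lu E\pu$,
$M_{nn}/\lu E\pu$, $M_{pp}/\lu E\pu$. Then
$$ \sum_{l=1}^r\dim\partial_lW\geq\max(np\,d_1,\ pm\,d_2,\ mn\,d_3). $$
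\end{prop}
{\em Proof.} Let $X_l$ be the projection of $\partial_lW$ to $L_1$.
The space $X=\sum_lX_l\ot z_l$ has dimension at most
$\sum_l\dim\partial_lW$. By Lemma~\ref{l:id} it contains
$$ \sum_l\Tr(y_lY)(ax_l-x_lb)\ot z_l=a\ot Y-E\ot Yb $$
for all $(a,b,c)\in W$ and $Y\in M_{pn}$. So the image of $X$ in
$(M_{mm}/\lu E\pu)\ot M_{pn}$ has dimension at least $np\,d_1$. The
other two bounds follow by cyclic shifts. \eoproof

\section{The order of the automorphism group}
\label{sec:order}

We first find $s$ terms whose common stabilizer embeds in a torus of
dimension at most $3s$. Then we count the components of this
stabilizer. Finally we show that the resulting bound is nearly
attained.

\subsection{A small rigid set of terms}

For $S\subseteq\{1,\ldots,r\}$ let $W_S\subseteq M$ be the
intersection of the kernels of $\partial_l$, $l\in S$. It always
contains $(E,E,E)$.

\begin{prop} \label{pr:rigid}
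There is a set $S$ such that $|S|\leq s$ and $W_S=\lu(E,E,E)\pu$.
\end{prop}
{\em Proof.} Let $S$ be nonempty, and put $\delta(S)=\dim W_S-1$. As
$x_l,y_l\ne0$, a triple of scalar matrices lies in $W_S$ only if the
three scalars are equal. Hence $\delta(S)\leq d_1+d_2+d_3$, in the
notation of Proposition~\ref{pr:avg} for $W=W_S$. By that proposition
some $l$ satisfies
$$ \dim\partial_lW_S\geq\frac{\min(mn,np,pm)}{r}\cdot
\frac{\delta(S)}3=\frac{\delta(S)}{3\kappa}. $$
For this $l$ we have
$$ \delta(S\cup\{l\})=\delta(S)-\dim\partial_lW_S
\leq e^{-1/(3\kappa)}\delta(S). $$
Start with $S=\{1\}$, for which $\delta<N$, and repeat this step
$\lceil3\kappa\ln N\rceil$ times. Then $\delta<1$, so $\delta=0$.
\eoproof

\subsection{Counting components}

We use the basic properties of identity components and homomorphisms
of algebraic groups \cite[\S7]{Hum}. We also use the following form
of B\'ezout's inequality \cite[Proposition 2.3]{HS}: {\em over an
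algebraically closed field, the common zero set of any family of
polynomials of degree $\leq D$ in $\nu$ variables has at most $D^\nu$
irreducible components} ($D\geq1$).

Suppose for the moment that $K$ is algebraically closed. Let $G$ be
the group of all invertible triples $(a,b,c)$ with
$T(a,b,c)\in\Aut(\cA)$. It is closed in
$GL_m\times GL_n\times GL_p$. Take $S$ as in
Proposition~\ref{pr:rigid}. Let $H$ be the closed subgroup of those
triples in $G$ for which
\begin{equation} \label{f:eig}
ax_l=\lambda_{l1}x_lb,\quad by_l=\lambda_{l2}y_lc,\quad
cz_l=\lambda_{l3}z_la\qquad(l\in S)
\end{equation}
with some scalars $\lambda_{li}$. It contains the stabilizer of all
$t_l$, $l\in S$, so $|G:H|\leq r^s$.

Put $\nu=3|S|$. The rule $(a,b,c)\mapsto\lambda=(\lambda_{li})$ is a
homomorphism of algebraic groups $\chi:H\to(K^*)^\nu$. By the choice
of $S$, its kernel is $K^*(E,E,E)$.

\begin{prop} \label{pr:comp}
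The group $H$ has at most $(3rN)^{3s}$ connected components.
\end{prop}
{\em Proof.} The image $C=\chi(H)$ is a closed subgroup of the torus.
Since the kernel of $\chi$ is connected, $H$ and $C$ have the same
number of components.

Regard (\ref{f:eig}) as a linear system for $(a,b,c)\in M$. Its
matrix $P(\lambda)$ has $N$ columns, and entries of degree $\leq1$
in~$\lambda$. Let $\lambda=\chi(a,b,c)$. If $(a',b',c')$ is any
solution of the system, then $(a^{-1}a',b^{-1}b',c^{-1}c')\in W_S$.
So the kernel of $P(\lambda)$ is the line spanned by $(a,b,c)$.

Choose one point in each component of~$C$. Since $K$ is infinite,
there is a constant matrix $F$ with $N-1$ rows such that
$FP(\lambda)$ has rank $N-1$ at all these points. Let
$v(\lambda)\in M$ be the vector of signed maximal minors of
$FP(\lambda)$. Its entries are polynomials of degree $<N$, and it
spans the kernel of $FP(\lambda)$ whenever it is nonzero. Therefore
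\begin{equation} \label{f:v}
\lambda\in C,\ v(\lambda)\ne0\quad\Longrightarrow\quad
v(\lambda)\in H,\ \chi(v(\lambda))=\lambda.
\end{equation}

An invertible triple $(a,b,c)$ lies in $G$ if and only if for each
$l$ there is a $k$ with
\begin{equation} \label{f:cubic}
ax_l\ot by_l\ot cz_l-x_kb\ot y_kc\ot z_ka=0.
\end{equation}
For a fixed $l$, this condition is expressed by equations of degree
$3r$ in $(a,b,c)$: for each $k$ choose a coordinate of the left-hand
side, and equate the product of these $r$ coordinates to zero.

Let $Z\subseteq K^\nu$ be the set of all $\lambda$ such that
$P(\lambda)v(\lambda)=0$ and $v(\lambda)$ satisfies all these
equations. It is defined by polynomials of degree $\leq3rN$, so it
has at most $(3rN)^{3s}$ irreducible components. The same bound holds
for the open subset $Z'\subseteq Z$ on which the three matrices
forming $v(\lambda)$ are invertible.

If $\lambda\in Z'$, then $v(\lambda)$ lies in $G$ and satisfies
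(\ref{f:eig}), so $\lambda\in C$. Together with (\ref{f:v}) this
gives $Z'=\{\lambda\in C\mid v(\lambda)\ne0\}$. Thus $Z'$ is open in
$C$ and meets each of its components. Hence the number of components
of $C$ equals the number of irreducible components of~$Z'$. \eoproof

{\em Proof of Theorem~\ref{th:order}, 1).} Extension of the field
embeds $\Fix(\cA)$ and $\Aut(\cA)/\Fix(\cA)$ in the corresponding
groups over the larger field. So we may assume that $K$ is
algebraically closed.

The commutator subgroup of $H$ lies in $K^*(E,E,E)$, so the group
$T(H)$ is abelian. It contains $\Fix(\cA)$.

The identity component $G^\circ$ acts trivially on the finite set
$\cA$, so $T(G^\circ)\leq\Fix(\cA)$. By Proposition~\ref{pr:comp},
$$ |\Aut(\cA):T(G^\circ)|\leq6\,|G:G^\circ|
\leq6r^s(3rN)^{3s}\leq(3rN)^{4s}. $$
If $\Aut(\cA)$ is finite, then its connected subgroup $T(G^\circ)$
is trivial. \eoproof

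\subsection{Sharpness}

\begin{prop} \label{pr:constr}
For $1\leq m\leq n$ there is an algorithm for $\lu n,n,n\pu$ of
length $\leq R(n)+mn^2$ whose automorphism group contains a subgroup
$S_m$ acting faithfully on the terms.
\end{prop}
{\em Proof.} Take the $mn^2$ terms $e_{ij}\ot e_{jk}\ot e_{ki}$ with
$i\leq m$. To obtain the rest of the sum, take an optimal algorithm
for $\lu n,n,n\pu$, and replace by zeros the first $m$ rows of each
$x_l$ and the first $m$ columns of each~$z_l$. (Equal terms are then
collected, and zero terms are dropped.) Let $a$ permute the first $m$
basis vectors and fix the others. Then $T(a,E,E)$ permutes the terms
of the first kind accordingly, and fixes those of the second kind.
\eoproof

{\em Proof of Theorem~\ref{th:order}, 2).} The upper bound follows
from 1), with $N=3n^2$ and $\kappa\leq n^{\tau-2}$. Since
$\tau>\omega\geq2$, we have $R(n)\leq n^\tau/2$ for large~$n$.
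Proposition~\ref{pr:constr} with $m=\lfloor n^{\tau-2}/2\rfloor$
then gives $\sigma_\tau(n)\geq m!$, which yields the lower bound.
\eoproof

\section{Algorithms admitting an alternating group}
\label{sec:alt}

Throughout this section the hypotheses of Theorem~\ref{th:alt} hold.
We identify the given subgroup of $\Aut(\cA)$ with $G=\Alt(\Omega)$,
$\Omega=\{1,\ldots,m\}$. We shall apply Proposition~\ref{pr:moved} to
3-cycles. Recall that all 3-cycles are conjugate in $G$, and that an
alternating group of degree $\geq5$ has no nontrivial homomorphism
to~$K^*$.

Being nonabelian simple, $G$ lies in $\Aut(\cA)_0$, and one of its
three projections to $PGL_n(K)$ is injective. After a cyclic shift we
may assume that it is the first one. Through this projection $G$
acts linearly on $M_{nn}$ by conjugation.

\subsection{Independent 3-cycles}

\begin{lemma} \label{l:indep}
There are $h\geq m^2/8$ three-cycles $T(a_i,b_i,c_i)\in G$ such that
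$a_1,\ldots,a_h$ are linearly independent.
\end{lemma}
{\em Proof.} Let $a$ be a matrix representing the first projection of
the cycle $(1,2,3)$. The centralizer of this cycle is
$\lu(1,2,3)\pu\times\Alt(\{4,\ldots,m\})$, and it preserves the line
$\lu a\pu$. The first factor clearly fixes~$a$. So does the second,
since it has no nontrivial homomorphism to~$K^*$. Conjugating $a$, we
therefore obtain well-defined representatives $a(i,j,k)$ of all
3-cycles $(i,j,k)$, with
$$ a(i,j,k)=a(j,k,i),\qquad u\cdot a(i,j,k)=a(ui,uj,uk)\quad(u\in G). $$

We claim that, for distinct $i,j,j',k,k'$,
\begin{equation} \label{f:mixed}
a(i,j,k)-a(i,j',k)-a(i,j,k')+a(i,j',k')\ne0.
\end{equation}
Otherwise all these expressions vanish, since $G$ is 5-transitive.
Then $a(i,j,k)-a(i,j',k)$ does not depend on $k$ and, by the cyclic
symmetry, does not depend on~$i$. Denote it by $D(j,j')$. Computing
with $i=5$, $k=6$, we get $D(2,4)+D(4,3)+D(3,2)=0$. On the other
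hand, the consecutive differences in the sequence
$$ a(1,2,3),\quad a(1,4,3),\quad a(1,4,2),\quad a(1,3,2) $$
are $D(2,4)$, $D(3,2)$, $D(4,3)$. So $a(1,2,3)=a(1,3,2)$, contrary to
the injectivity of the projection. This proves~(\ref{f:mixed}).

Split $\{6,\ldots,m\}$ into sets $I$ and $J$ whose sizes differ by at
most one. Then $|I||J|\geq(m-4)(m-6)/4\geq m^2/8$. Suppose that
$\sum_{j\in I,\,k\in J}\gamma_{jk}\,a(1,j,k)=0$. Fix $j\in I$ and
$k\in J$, and apply the operator $(1-u)(1-u')$, where $u=(j,2,3)$ and
$u'=(k,4,5)$. Its two factors commute, and it annihilates all
summands but one. We obtain
$$ \gamma_{jk}\bigl(a(1,j,k)-a(1,2,k)-a(1,j,4)+a(1,2,4)\bigr)=0, $$
so $\gamma_{jk}=0$ by~(\ref{f:mixed}). \eoproof

\subsection{The terms moved by a 3-cycle}

We need the following case of \cite[Theorem 5.2A]{DM}: {\em if
$m\geq20$ and $1\leq k\leq m/4$, then every subgroup of
$\Alt(\Omega)$ of index $<\binom mk$ contains
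$\Alt(\Omega\setminus\Delta)$ for some $\Delta$ with $|\Delta|<k$.}
The stabilizer of $t_l$ in $G$ has index $\leq r<\binom m{d+1}$. So
there are sets $\Delta_l$ with $|\Delta_l|\leq d$ such that
$\Alt(\Omega\setminus\Delta_l)$ fixes~$t_l$.

\begin{lemma} \label{l:span}
For every 3-cycle $g\in G$,
$$ \dim\lu y_l\mid gt_l\ne t_l\pu\leq(dr+3dn^2)/m. $$
\end{lemma}
{\em Proof.} The support of a random 3-cycle meets a given $\Delta_l$
with probability at most $3d/m$. Conjugate elements move equally many
terms, so each 3-cycle moves at most $3dr/m$ terms.

The dimension in question is also invariant under conjugation, so it
suffices to treat one 3-cycle. By Lemma~\ref{l:id} we can choose a
basis of $L_2$ among the~$y_l$. By averaging, there is a 3-cycle
$g=T(a,b,c)$ whose support meets $\Delta_l$ for at most $3dn^2/m$
members $y_l$ of this basis. Put $\varphi(y)=byc^{-1}$.

Let $y_l$ and $y_k$ be any two of the other basis members. The group
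$\Alt(\Omega\setminus(\Delta_l\cup\Delta_k))$ contains $g$, has
degree $\geq m-2d\geq5$, and preserves the lines $\lu y_l\pu$ and
$\lu y_k\pu$. The ratio of the eigenvalues on these lines does not
depend on the choice of representing matrices. It is a homomorphism
from this group to $K^*$, hence is trivial. Thus all these basis
members are eigenvectors of $\varphi$ with a common eigenvalue
$\lambda$, and the image $U$ of $\varphi-\lambda$ has dimension at
most $3dn^2/m$.

The terms moved by $g$ form at most $dr/m$ orbits of length~3. Modulo
$U$, the second factors of the terms in one orbit span a space of
dimension at most one. The lemma follows. \eoproof

{\em Proof of Theorem~\ref{th:alt}.} Proposition~\ref{pr:moved} and
Lemmas \ref{l:indep} and \ref{l:span} give
$$ \frac{8r}{m^2}\geq\frac rh\geq n^2-\frac{dr+3dn^2}m, $$
and (\ref{f:alt}) follows.

1) Let $n=2m$ be large. If $r\geq\binom m4$, then $r>n^3$. Otherwise
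(\ref{f:alt}) with $d=3$ gives $r\geq(1-o(1))mn^2/3=(1/6-o(1))n^3$.

2) The upper bound is Proposition~\ref{pr:constr}. Since
$r\geq R(n)$, it remains to bound $r$ below by a constant multiple of
$mn^2$, and we may assume $r<mn^2\leq m^{1+2/\eps}$. Put
$d=\lfloor1+2/\eps\rfloor$. For large $n$ we have $r<\binom m{d+1}$,
so $r\geq(1-o(1))mn^2/d$ by~(\ref{f:alt}). \eoproof

\section{Automorphisms of algorithms of Laderman type}
\label{sec:lad}

\subsection{The algorithm $\cL(\Lambda)$}

Let $\Lambda\subseteq Q^3$ be a Latin square of order $q\geq2$.
Number the rows and columns of matrices by $0,1,\ldots,q$. For
$i,j\in Q$ put
$$ u_{ij}=e_{ij}+e_{0j},\qquad v_{ij}=e_{ij}-e_{i0},\qquad
w_{ij}=e_{ij}+e_{0j}-e_{i0}. $$
Write $e_{ijk}=e_{ij}\ot e_{jk}\ot e_{ki}$, and define $u_{ijk}$,
$v_{ijk}$, $w_{ijk}$ in the same way. The set $\cL(\Lambda)$ consists
of the following tensors:

(a) $e_{000}$, and $e_{ijk}$ for $(i,j,k)\in Q^3\setminus\Lambda$;

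(b) $u_{ijk}$ and $v_{ijk}$ for $(i,j,k)\in\Lambda$;

(c) $-w_{ijk}$ for $(i,j,k)\in\Lambda$;

(d) for $i,j,k\in Q$, the tensors
\begin{align*}
Y_i&=e_{i0}\ot\bigl(e_{00}-\textstyle\sum w_{jk}\bigr)\ot e_{0i},\\
Z_j&=e_{0j}\ot e_{j0}\ot\bigl(e_{00}-\textstyle\sum w_{ki}\bigr),\\
X_k&=\bigl(e_{00}-\textstyle\sum w_{ij}\bigr)\ot e_{0k}\ot e_{k0}.
\end{align*}
Each sum runs over the $q$ triples $(i,j,k)\in\Lambda$ with the given
$i$, $j$, or $k$, respectively. The total number of tensors is
$1+(q^3-q^2)+3q^2+3q=(q+1)^3-q^2$.

\begin{prop}
The set $\cL(\Lambda)$ is an algorithm for $\lu q+1,q+1,q+1\pu$.
\end{prop}
{\em Proof.} We have the identity
\begin{align*}
u_{ijk}+v_{ijk}-w_{ijk}={}&e_{ijk}+e_{0jk}+e_{i0k}+e_{ij0}\\
&+e_{i0}\ot w_{jk}\ot e_{0i}+e_{0j}\ot e_{j0}\ot w_{ki}
+w_{ij}\ot e_{0k}\ot e_{k0}.
\end{align*}
To see this, expand $w_{ijk}$ into 27 products, choosing in each
factor its first, second or third summand. The products that do not
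use both a second and a third summand add up to
$u_{ijk}+v_{ijk}-e_{ijk}$. In nine of the other twelve, a second
summand is cyclically followed by a third one; their sum is minus the
second line above. The last three are $-e_{0jk}$, $-e_{i0k}$,
$-e_{ij0}$.

Now sum the identity over~$\Lambda$. Since $\Lambda$ is a Latin
square, the first line yields, once each, the $e_{ijk}$ with
$(i,j,k)\in\Lambda$ and those with exactly one zero index. The second
line, together with (d), yields those with exactly two zero indices.
The remaining ones are listed in~(a). \eoproof

{\bf Example.} Take the terms $t_1,\ldots,t_{23}$ of $\cL$ from
\cite[\S5.1]{Bur15} and lower all matrix indices by one. Apply
$T(\eps,\eps\pi,E)$, where $\eps=\diag(-1,1,1)$ and $\pi$ interchanges
the basis vectors $e_0$ and~$e_1$. The result is $\cL(\Lambda)$ for
$$ \Lambda=\{(1,1,1),\ (2,1,2),\ (2,2,1),\ (1,2,2)\}. $$
Namely, the tensors $u_{ijk},v_{ijk},-w_{ijk}$ for these four triples
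come from the terms numbered $(2,5,4)$, $(8,9,7)$, $(13,15,12)$,
$(17,18,16)$. The tensors $X_1,X_2,Y_1,Y_2,Z_1,Z_2$ come from the
terms $1,10,3,11,6,14$, and the tensors (a) from the terms
$19,\ldots,23$. Here $S_2\wr S_3$ is the symmetry group of the cube
$Q^3$, and $\Lambda$ is an inscribed regular tetrahedron. So its
stabilizer is~$S_4$.

\subsection{The group $\Aut(\cL(\Lambda))$}

Put $\eps=\diag(-1,1,\ldots,1)$ and $x^*=\eps x^t\eps$, where $x^t$
is the transpose. Let $\Gamma$ be the group generated by the cyclic
shift, by the map
$$ \theta:x\ot y\ot z\mapsto x^*\ot z^*\ot y^*, $$
and by all $T(a,b,c)$ with permutation matrices $a,b,c$ fixing~$e_0$.
The first two generate a group $S_3$, which normalizes the group
$S_q^3$ formed by the others. On the tensors $e_{ijk}$,
$(i,j,k)\in Q^3$, the shift acts by $(i,j,k)\mapsto(j,k,i)$, and
$\theta$ by $(i,j,k)\mapsto(j,i,k)$. This identifies $\Gamma$ with
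$S_q\wr S_3$ acting on~$Q^3$.

We have $u_{ij}^*=v_{ji}$, $w_{ij}^*=w_{ji}$, $e_{0j}^*=-e_{j0}$ and
$e_{00}^*=e_{00}$. It follows that each generator, and hence each
$g\in\Gamma$, satisfies
\begin{equation} \label{f:equiv}
g\cL(\Lambda)=\cL(g\Lambda).
\end{equation}

\begin{prop}
The group $\Aut(\cL(\Lambda))$ is the stabilizer of $\Lambda$
in~$\Gamma$.
\end{prop}
{\em Proof.} The set $\cL(\Lambda)$ determines $\Lambda$. So, by
(\ref{f:equiv}), it suffices to show that every automorphism lies
in~$\Gamma$. Multiplying it by an element of $\Gamma$, we obtain a map
$g=T(a,b,c)$ that takes $\cL(\Lambda)$ to some $\cL(\Lambda')$.

This map preserves the ranks of the three factors of each term. The
ranks are $(1,1,1)$ for the terms (a) and (b), and $(2,2,2)$ for the
terms~(c). In a term (d), the factor in parentheses has rank
$\geq q\geq2$, since its block $Q\times Q$ is minus a permutation
matrix; the other two factors have rank~1. So $g$ takes the terms
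(c), the $X_k$, the $Y_i$ and the $Z_j$ to terms of the same kind.

The first factors of $Y_i$ and $Z_j$ have column spaces $\lu e_i\pu$
and $\lu e_0\pu$. Hence $a$ is a monomial matrix preserving
$\lu e_0\pu$. By cyclic symmetry so are $b$ and~$c$. Rescale these
matrices so that they fix $e_0$, and write $ae_i=\alpha_ie_{i'}$,
$be_j=\beta_je_{j''}$. The matrix
$$ aw_{ij}b^{-1}=\alpha_i\beta_j^{-1}e_{i'j''}
+\beta_j^{-1}e_{0j''}-\alpha_ie_{i'0} $$
must be proportional to the first factor of a term (c), that is, to
$w_{i'j''}$. So $\alpha_i=\beta_j=1$ for all $i,j\in Q$. Thus $a$ and
$b$ are permutation matrices. The second factors show the same for
$c$, whence $g\in\Gamma$. \eoproof

{\em This proves part 1) of Theorem~\ref{th:fam}.}

\section{Automorphisms of algorithms of Hopcroft type}
\label{sec:hop}

\subsection{The algorithm $\cH(\cB)$}

Now $L_1=M_{n2}$, $L_2=M_{2n}$, $L_3=M_{nn}$, and
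$\cB=\{B_1,\ldots,B_n\}$. For $v,w\in K^2$ put
$$ [v,w]=v_1w_2-v_2w_1,\quad x_i(v)=v_1e_{i1}+v_2e_{i2},\quad
y_j(v)=v_2e_{1j}-v_1e_{2j}. $$
Let $s_{ij}=e_{i1}\ot e_{1j}+e_{i2}\ot e_{2j}$. Then
$\lu n,2,n\pu=\sum_{i,j}s_{ij}\ot e_{ji}$, and
\begin{equation} \label{f:s}
x_i(v)\ot y_j(w)-x_i(w)\ot y_j(v)=[v,w]\,s_{ij}.
\end{equation}

If $B_i=\{P,P'\}$ with $P=\lu v\pu$ and $P'=\lu v'\pu$, put
$d_i(P)=x_i(v)\ot y_i(v')/[v,v']$. By (\ref{f:s}),
$d_i(P)+d_i(P')=s_{ii}$.

For $i\ne j$ write $B_i=\{\lu u\pu,\lu v\pu\}$ and
$B_j=\{\lu u\pu,\lu w\pu\}$, where $w=u+v$. This determines $u,v,w$
up to a common scalar, so the tensors
\begin{align*}
f_{ij}&=(x_i(w)+x_j(w))\ot(y_i(v)+y_j(v))/[w,v],\\
g_{ij}&=(x_i(v)+x_j(w))\ot(y_i(v)+y_j(w))/[w,v]
\end{align*}
are well defined. Interchanging $i$ and $j$ replaces $(u,v,w)$ by
$(-u,w,v)$, so $g_{ji}=-g_{ij}$. The set $\cH(\cB)$ consists of
\begin{align*}
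F_{ij}&=f_{ij}\ot e_{ji} &&(i\ne j),\\
G_{ij}&=G_{ji}=g_{ij}\ot(e_{ij}-e_{ji}) &&(i<j),\\
D_{i,P}&=d_i(P)\ot\Bigl(e_{ii}-\sum_{j\ne i,\ P\in B_j}e_{ji}
-\sum_{j:\ P\notin B_j}e_{ij}\Bigr) &&(P\in B_i).
\end{align*}
There are $n(n-1)+\binom n2+2n=(3n^2+n)/2$ of these tensors.

\begin{prop}
The set $\cH(\cB)$ is an algorithm for $\lu n,2,n\pu$.
\end{prop}
{\em Proof.} For $i\ne j$ the relation $w=u+v$ gives
$[w,v]=[u,v]=-[w,u]$ and
$$ [u,v](f_{ij}-g_{ij})=x_i(u)\ot(y_i(v)+y_j(v))
-(x_i(v)+x_j(w))\ot y_j(u). $$
By (\ref{f:s}), this means that
$$ s_{ij}=f_{ij}-g_{ij}-d_i(\lu u\pu)-d_j(\lu w\pu). $$
The right-hand side is the coefficient of $e_{ji}\in L_3$ in the sum
of $\cH(\cB)$. The coefficient of $e_{ii}$ is
$d_i(P)+d_i(P')=s_{ii}$. \eoproof

{\bf Example.} Let $P_1,P_2,P_3$ be spanned by $(1,0)$, $(1,-1)$,
$(0,1)$, and let $B_i$ consist of the two points other than~$P_i$.
Compare with the terms $t_1,\ldots,t_{15}$ of $\cH$ in
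\cite[\S6.1]{Bur15}. The $D_{i,P}$ are $t_1,\ldots,t_6$. The tensors
$F_{12},F_{21},F_{23},F_{32},F_{13},F_{31}$ are
$t_7,t_9,t_{12},t_{10},t_{15},t_{14}$, and $G_{12},G_{23},G_{13}$ are
$t_8,t_{11},t_{13}$. So $\cH(\cB)=\cH$. Here $G_\cB\cong S_3$,
because $PGL_2(K)$ is sharply 3-transitive.

For another example take all pairs $\{\infty,\lambda\}$, where
$\lambda$ runs over an $n$-element subset of~$K$. Then $G_\cB$ is
the group of affine maps preserving this subset.

\subsection{The group $\Aut(\cH(\cB))$}

Let $h\in GL_2(K)$ satisfy $hB_i=B_{\pi i}$ for a permutation $\pi$,
which we identify with its permutation matrix. Put
$\Phi_h=T(\pi,(h^t)^{-1},\pi)$; explicitly,
$$ \Phi_h:x_i(v)\ot y_j(w)\ot z\mapsto
x_{\pi i}(hv)\ot y_{\pi j}(hw)\ot\pi z\pi^{-1}/\det h. $$
Since $[hv,hw]=[v,w]\det h$, this map takes $F_{ij}$, $G_{ij}$,
$D_{i,P}$ to $F_{\pi i,\pi j}$, $G_{\pi i,\pi j}$, $D_{\pi i,hP}$.
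The maps $\Phi_h$ form a group isomorphic to~$G_\cB$.

Next consider the decomposable involution
$$ \Theta:x_i(v)\ot y_j(w)\ot z\mapsto-x_j(w)\ot y_i(v)\ot z^t. $$
It commutes with every $\Phi_h$, interchanges $F_{ij}$ with $F_{ji}$,
and fixes~$G_{ij}$. It also interchanges $D_{i,P}$ with $D_{i,P'}$,
because each $B_j$ with $j\ne i$ contains exactly one of $P$,~$P'$.
So $\Theta$ and the $\Phi_h$ generate a subgroup $G_\cB\times Z_2$
of $\Aut(\cH(\cB))$.

\begin{prop}
This subgroup is the whole of $\Aut(\cH(\cB))$.
\end{prop}
{\em Proof.} Since $n\geq3$, we have $\dim L_3>\dim L_1=\dim L_2$. So
an automorphism, multiplied by $\Theta$ if necessary, has the form
$g=T(a,b,c)$.

The $G_{ij}$ are the only terms whose first factor has rank~2, so $g$
permutes them. That factor has column space $\lu e_i,e_j\pu$. Hence
$a$ permutes these planes, and also their one-dimensional
intersections $\lu e_i\pu$. Thus $a$ is monomial; let $\pi$ be its
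permutation. The row spaces of the second factors show in the same
way that $c$ is monomial. Its permutation acts on the pairs $\{i,j\}$
as $\pi$ does, so it equals~$\pi$.

The first factors of $F_{ij}$ and $D_{i,P}$ have column spaces
$\lu e_i+e_j\pu$ and $\lu e_i\pu$. So $a$ takes $\lu e_i+e_j\pu$ to
$\lu e_{\pi i}+e_{\pi j}\pu$ for all $i\ne j$, which means that $a$
is proportional to~$\pi$. The second factors give the same for~$c$.

Finally put $h=(b^{-1})^t$. Then $ax_i(v)b^{-1}$ is proportional to
$x_{\pi i}(hv)$. As $g$ takes the two terms $D_{i,P}$ to the two
terms of this kind with index $\pi i$, we get $hB_i=B_{\pi i}$.
Therefore $g=\Phi_h$. \eoproof

{\em This proves part 2) of Theorem~\ref{th:fam}.}

\end{document}
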